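\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\textit{Proof}. }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{\overline{x}^{\ast}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\RP}{(\mathrm{RP}_{\xs})}
\newcommand{\RD}{(\mathrm{RD}_{\xs})}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Basic optimal solutions for the robust sum of functions with applications}
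\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a linearly perturbed robust sum of infinitely many convex functions on $\R^n$ attains its minimum at a basic point. For affine functions this means that $n$ of them, with linearly independent gradients, vanish there. The answer is negative in general. It is shown to be affirmative for every inf-compact linear perturbation and almost every right-hand side, with respect to a class of product measures that includes Gaussian ones. This extends Berbee's theorem on randomly ordered intervals to all dimensions. For a fixed right-hand side the exceptional perturbations form a null set, whose Hausdorff dimension is sharply bounded in the affine case. The results are applied to the duality gap for subaffine functions and to best $\ell_1$-approximate solutions of inconsistent linear inequality systems.
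\end{abstract}

\noindent\textbf{Keywords} Robust sum function $\cdot$ Basic solutions $\cdot$ Duality gap $\cdot$ Inconsistent inequality systems $\cdot$ Randomly ordered intervals

\section{Introduction}

Dinh, Goberna and Volle \cite{DGV1} defined the \textit{robust sum} of an infinite family of functions $(f_i)_{i\in I}$ as the supremum of its finite subsums,
\[
f(x)=\sum\nolimits_{i\in I}^{R}f_i(x):=\sup_{J\in\mathcal F(I)}\sum_{j\in J}f_j(x),
\]
with $\mathcal F(I)$ standing for the set of nonempty finite parts of $I$. In \cite{DGV2} they studied, for a given linear functional $\xs$, the optimal sets of the problem
\[
\RP\qquad \inf_x\,\{f(x)-\langle\xs,x\rangle\}
\]
and of its dual
\[
\RD\qquad \sup\Big\{-\sum_{j\in J}f_j^*(x_j^*):J\in\mathcal F(I),\ \sum_{j\in J}x_j^*=\xs\Big\}.
\]
If the system $\{f_i(x)\le0,\ i\in I\}$ is inconsistent, then $f=\sum_{i}f_i^+$ is its total violation, and the minimizers of $f$ are its \textit{best $\ell_1$-approximate solutions}.

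Suppose that $f_i=\langle a_i,\cdot\rangle-b_i$ on $\R^n$ and that the optimal set of $\RP$ is nonempty and compact. When $I$ is finite, some optimal solution is \textit{basic}: it satisfies $n$ linearly independent equations $\langle a_i,x\rangle=b_i$. This is the classical interpolation property of least absolute deviations (see, e.g., \cite{BS}). When $I$ is infinite, a basic solution is still given exactly by $n$ of the data, although $f$ itself can only be approximated. However, the best $\ell_1$-approximate solution may then be unique and satisfy none of the equations (Example \ref{ex:bad}). We ask whether this is the rule or the exception.

It is the exception, whatever the left-hand side. Let $(a_i)$ be any absolutely summable sequence of nonzero vectors whose convex hull is a neighborhood of the origin, and let the numbers $b_i/\|a_i\|$ be, for instance, independent standard Gaussian variables. We prove that, almost surely, the best $\ell_1$-approximate solutions form a polytope, each vertex of this polytope satisfies exactly $n$ of the equations, and the duality gap is positive. Note that the hyperplanes $[f_i=0]$ have a dense union, so that $f$ is polyhedral on no open set. Our main result, Theorem \ref{th:main}, gives a basic optimal solution for families of convex functions and for each $\xs$ such that $f-\langle\xs,\cdot\rangle$ is inf-compact.

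Existence of best approximate solutions to infinite systems is treated in \cite{GHL,DGV2}, and duality involving infinite sums of positive parts in \cite{DGV1,DGV2,HKL}. To our knowledge, the number of active constraints has not been considered in this setting. The closest antecedents come from probability. Kesten \cite{Kesten} proved that a strictly increasing pure jump process with stationary independent increments hits a given positive level with probability zero. Berbee \cite{Berbee}, adapting a method of Carleson, obtained the analogue for exchangeable increments: if intervals of summable lengths are arranged in random order, each given interior point of the resulting segment is almost surely covered by one of them. This is the case $n=1$ of Corollary \ref{cor:berbee}. There, as here, the assertion for \textit{almost every} level $\xs$ is comparatively easy, but it says nothing about a prescribed one, such as $\xs=0$. Since no first passage time is available in $\R^n$, we argue by varying one $b_i$ at a time, a device familiar in smoothed analysis \cite{BV}.

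We also fix the data and let $\xs$ vary. For affine functions with $\sum_i\|a_i\|^p<+\infty$, $0<p\le 1$, the perturbations for which the active constraints at some optimal solution have rank at most $k$ form a set of Hausdorff dimension at most $k+(n-k)p$, and this is sharp. For $n=1$ the bound goes back to Besicovitch and Taylor \cite{BT}. Kukushkin \cite{Kuk} has recently studied the dimension of a set akin to the one for $k=0$, namely the set of extreme points of a random stable zonotope. Our bound involves no randomness and covers all ranks.

Section 2 defines basic points and collects some tools. Section 3 contains the main theorem and relates active constraints to the duality gap. Section 4 deals with a fixed right-hand side. Sections 5 and 6 are devoted, respectively, to subaffine functions and to linear inequality systems.

\section{Preliminaries}

We write $\B$ for the closed Euclidean unit ball of $\R^n$, $0_n$ for the null vector, and $t^+:=\max\{t,0\}$. The rest of the notation of convex analysis is that of \cite{DGV2}. Throughout, $I$ is countably infinite and is identified with $\mathbb N$, each $f_i:\R^n\to\R$ is convex, $\sup_if_i\ge0$, and the robust sum $f$ is real-valued. By \cite[Lemma 2.5]{DGV1},
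\[
f=\sum_{i\in I}f_i^+ .
\]
Nothing is lost by taking $I$ countable: if $f$ is real-valued, only countably many $f_i$ are positive at some rational point, and the others are constant. We put
\[
I_0(x):=\{i\in I:f_i(x)=0\},\qquad I_+(x):=\{i\in I:f_i(x)>0\},
\]
and call the elements of $I_0(x)$ \textit{active} at $x$.

We say that $x$ is \textit{basic} if there is no $v\ne0_n$ such that all the $f_i$ are affine on the segment $[x-v,x+v]$ and those with $i\in I_0(x)$ vanish on it. For affine functions $f_i=\langle a_i,\cdot\rangle-b_i$ this means that $\{a_i:i\in I_0(x)\}$ spans $\R^n$. At the other extreme, every point is basic if some $f_i$ is strictly convex.

For $c\in\R$ and $t\ge0$ one has $(c+t)^++(c-t)^+-2c^+=(t-|c|)^+$. Hence, if all the $f_i$ are affine on $[x-v,x+v]$ and $w_i:=|f_i(x+v)-f_i(x)|$, then
\begin{equation}\label{second}
f(x+\rho v)+f(x-\rho v)-2f(x)=\sum_{i\in I}\big(\rho w_i-|f_i(x)|\big)^+,\quad\forall\rho\in[0,1].
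\end{equation}
For a finite family with $w_i=0$ on $I_0(x)$, the right-hand side vanishes for small $\rho$. This is why the extreme points of the optimal set are basic in the finite case.

\begin{example}\label{ex:bad}
Let $(\zeta_k)$ and $(\zeta_k')$ be bounded sequences of positive numbers with infimum $0$, and consider the inconsistent system in $\R$
\[
\{2^{-k}(x+\zeta_k)\le0,\quad 2^{-k}(\zeta_k'-x)\le0,\quad k\in\mathbb N\}.
\]
The function $(x+\zeta_k)^++(\zeta'_k-x)^+$ is minimal exactly on $[-\zeta_k,\zeta_k']$. So $0$ is the only best $\ell_1$-approximate solution, and $I_0(0)=\emptyset$. Imposing this system on each coordinate gives an example in $\R^n$.
\end{example}

If $f_i=\langle a_i,\cdot\rangle-b_i$ and $\sum_i\|a_i\|<+\infty$, the directional derivatives of $f$ can be computed termwise, by dominated convergence. This gives
\begin{equation}\label{subdiff}
\partial f(x)=\sum_{i\in I_+(x)}a_i+\sum_{i\in I_0(x)}[0_n,a_i].
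\end{equation}

We need a way of choosing one optimal solution. By a \textit{rule} $\prec$ we mean either the strict lexicographic order of $\R^n$ or, for a given $q\in\R^n$, the relation $z\prec x\Leftrightarrow\|z-q\|<\|x-q\|$. A convex set has at most one $\prec$-minimal element, and exactly one if it is nonempty and compact. For the lexicographic rule this element is an extreme point. The $\prec$-minimal element of $\argmin G$, when it exists, is called the \textit{preferred minimizer} of the convex function $G$.

\begin{lemma}\label{lem:local}
Let the convex functions $G,H:\R^n\to\R$ differ by a constant on a neighborhood of $x$. If $x$ is the preferred minimizer of $G$, it is also that of $H$.
\end{lemma}

\begin{proof}
The point $x$ is a local, hence global, minimizer of $H$. If $z\in\argmin H$ and $z\prec x$, all points of $]x,z]$ minimize $H$ and precede $x$. Those close to $x$ also minimize $G$, which is impossible.
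\end{proof}

\begin{lemma}\label{lem:ri}
Let $S:=\sol\RP\ne\emptyset$.\newline
$(i)$ If $x\in\ri S$ and $j\in I_0(x)$, then $f_j=0$ on $S$.\newline
$(ii)$ Each nonempty relatively open subset $U$ of $\ri S$ contains the projection onto $S$ of some $q\in\mathbb Q^n$.
\end{lemma}

\begin{proof}
$(i)$ The convex functions $f_j^+$ and $f-f_j^+$ have an affine sum on $S$, so $f_j^+$ is affine on $S$. Being nonnegative and zero at $x\in\ri S$, it vanishes on $S$. Thus the convex function $f_j$ attains its maximum over $S$ at $x$, and is therefore constant on $S$.

$(ii)$ The points whose orthogonal projection onto the affine hull of $S$ lies in $U$ form a nonempty open set.
\end{proof}

The series in the next lemma is of the type occurring in Erickson's test for random walks \cite{Erickson}.

\begin{lemma}\label{lem:div}
Let $(\nu_i)$ and $(w_i)$ be sequences of positive numbers such that $\sum_i\nu_i=+\infty$ and $\sum_i\nu_iw_i<+\infty$. Define $\Phi(w):=1+\sum_i\nu_i\min\{w_i/w,1\}$ for $w>0$. Then $\sum_j\nu_j/\Phi(w_j)=+\infty$.
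\end{lemma}

\begin{proof}
The function $\Phi$ is finite and nonincreasing, while $w\Phi(w)$ is nondecreasing. Hence $1/\Phi(w_j)\ge\min\{w_j/w,1\}/\Phi(w)$ and, for all $N$ and $w$,
\[
\sum_{j>N}\frac{\nu_j}{\Phi(w_j)}\ge1-\frac{1+\sum_{j\le N}\nu_j}{\Phi(w)}.
\]
Since $\Phi(w)\to+\infty$ as $w\downarrow0$, every tail of the series is at least $1$.
\end{proof}

\section{Minimizing the robust sum: existence of basic optimal solutions}

In this section the constraints are $h_i(x)\le\xi_i$, with weights $s_i$ and random right-hand sides $\xi_i$. That is,
\begin{equation}\label{model}
f_i:=s_i(h_i-\xi_i),\quad i\in I.
\end{equation}
We assume the following.
\begin{itemize}
\item[(H1)] The functions $h_i:\R^n\to\R$ are convex, $\sup_i|h_i(x)|<+\infty$ for each $x$, $s_i>0$, and $\sum_is_i<+\infty$.
\item[(H2)] The variables $\xi_i$ are independent, $\sup_i\E|\xi_i|<+\infty$, and they have densities $\phi_i$ with this property: for each $M>0$ there is $C\ge1$ such that $C^{-1}\le\phi_i\le C$ on $[-M,M]$ for all $i$.
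\item[(H3)] The function $\sum_is_ih_i^+-\langle\xs,\cdot\rangle$ is inf-compact.
\end{itemize}
Condition (H2) holds for independent copies of any integrable variable with a continuous positive density. By \cite[Theorem 10.6]{Rock}, the $h_i$ are uniformly bounded on bounded sets.

We work on $\Omega:=\{\xi\in\R^I:\sum_is_i|\xi_i|<+\infty\}$. This set has probability one and is stable under changes of one coordinate. For $\xi\in\Omega$ one has $f_i\to0$ pointwise, so $\sup_if_i\ge0$, and $f-\sum_is_ih_i^+$ is bounded. Thus the assumptions of Section 2 hold, and (H3) amounts to $\xs\in\inte\dom f^*$. This is the existence criterion of \cite[Corollary 3.2]{DGV2}, with the interior in place of the relative interior. We put
\[
G:=f-\langle\xs,\cdot\rangle,\qquad S:=\argmin G=\sol\RP .
\]
The set $S$ is nonempty, convex and compact. We fix a rule and denote by $\hx=\hx(\xi)$ the preferred minimizer of $G$. It is a Borel function of $\xi$, by repeated use of the measurability of the argmin of a normal integrand \cite[Theorem 14.37]{RW}.

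\begin{lemma}\label{lem:count}
Almost surely, the system $\{f_i(x)\le0,\ i\in I\}$ is inconsistent and no point has more than $n$ active indices.
\end{lemma}

\begin{proof}
By (H2) and the Borel--Cantelli lemma, $\inf_i\xi_i=-\infty$ almost surely, which gives the first assertion. If $J$ has $n+1$ elements, the range of the locally Lipschitz map $(h_j)_{j\in J}:\R^n\to\R^{n+1}$ is a null set. Almost surely it does not contain $(\xi_j)_{j\in J}$.
\end{proof}

In particular,
\begin{equation}\label{count}
\sum_{j\in I}\Pb\big(j\in I_0(\hx)\big)\le n.
\end{equation}
The idea of what follows is that a shortage of active constraints would make the other constraints so easy to activate that this series would diverge.

For $j\in I$, consider the convex functions
\[
G_j^-:=G-f_j^+,\qquad G_j^+:=G_j^-+s_jh_j
\]
(here the signs are only labels). They do not depend on $\xi_j$, and
\begin{equation}\label{max}
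G=\max\{G_j^-,\ G_j^+-s_j\xi_j\}.
\end{equation}
Let $z_j^-$ and $z_j^+$ be their preferred minimizers, which may fail to exist. Lemma \ref{lem:local}, used in both directions, yields
\begin{align}
h_j(\hx)>\xi_j&\iff z_j^+\text{ exists and }h_j(z_j^+)>\xi_j,\quad\text{and then }\hx=z_j^+;\label{plus}\\
h_j(\hx)<\xi_j&\iff z_j^-\text{ exists and }h_j(z_j^-)<\xi_j,\quad\text{and then }\hx=z_j^-.\label{minus}
\end{align}

Given $R>0$, we denote by $M\ge1$ a common bound for the $|h_i|$ on $(R+1)\B$, and by $C$ the constant of (H2) for the interval $[-2M,2M]$. The next lemma says that an inactive constraint is rarely almost active.

\begin{lemma}\label{lem:near}
Let $\psi,r:\R^n\to[0,+\infty[$ be Borel functions with $\psi=0$ outside $R\B$ and $r\le M$ on $R\B$. Then, for each $i\in I$,
\[
\E\big[\psi(\hx)\,\one\{0<|h_i(\hx)-\xi_i|\le r(\hx)\}\big]\le C^2\,\E\big[\psi(\hx)r(\hx)\big].
\]
\end{lemma}

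\begin{proof}
Fix all coordinates but $\xi_i$, and let $\E_i$ denote integration with respect to $\xi_i$. If $z:=z_i^+$ exists and lies in $R\B$, then \eqref{plus} gives
\begin{align*}
\E_i\big[\psi(\hx)\one\{0<h_i(\hx)-\xi_i\le r(\hx)\}\big]&=\psi(z)\int_{h_i(z)-r(z)}^{h_i(z)}\phi_i\ \le\ C\psi(z)r(z),\\
\E_i\big[\psi(\hx)r(\hx)\one\{h_i(\hx)>\xi_i\}\big]&=\psi(z)r(z)\int_{-\infty}^{h_i(z)}\phi_i\ \ge\ C^{-1}\psi(z)r(z).
\end{align*}
Otherwise both expectations vanish. In all cases the first is at most $C^2$ times the second. By \eqref{minus}, the same holds on the event $h_i(\hx)<\xi_i$. Add the two inequalities and integrate over the other coordinates.
\end{proof}

In the opposite direction, a constraint is easily activated when $G$ is nearly flat around $\hx$.

\begin{lemma}\label{lem:insert}
Let $\xi\in\Omega$, $j\notin I_0(\hx)$, $u\in\R^n$ and $\eta>0$ satisfy
\[
h_j(\hx\pm u)=h_j(\hx)\pm2\eta,\qquad G(\hx\pm u)\le G(\hx)+s_j\eta .
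\]
Then there is an interval of length $\eta$, with $h_j(\hx)$ as an endpoint, such that $j$ is active at the new preferred minimizer whenever $\xi_j$ is replaced by an element of that interval.
\end{lemma}

\begin{proof}
Suppose first that $h_j(\hx)<\xi_j$. Then $\hx=z_j^-$ and, by \eqref{max}, $G_j^-(\hx-u)\le G_j^-(\hx)+s_j\eta$. If $z_j^+$ exists, then
\[
G_j^-(\hx)+s_jh_j(z_j^+)\le G_j^+(z_j^+)\le G_j^+(\hx-u)\le G_j^-(\hx)+s_j\big(h_j(\hx)-\eta\big),
\]
so $h_j(z_j^+)\le h_j(\hx)-\eta$. Hence the right-hand sides of \eqref{plus} and \eqref{minus} both fail when $\xi_j$ is replaced by an element of $[h_j(\hx)-\eta,h_j(\hx)]$.

Suppose now that $h_j(\hx)>\xi_j$. Then $\hx=z_j^+$ and, by \eqref{max}, $G_j^+(\hx+u)\le G_j^+(\hx)+s_j\eta$. If $z_j^-$ exists, then
\[
G_j^+(\hx)-s_jh_j(z_j^-)\le G_j^-(z_j^-)\le G_j^-(\hx+u)\le G_j^+(\hx)-s_j\big(h_j(\hx)+\eta\big),
\]
so $h_j(z_j^-)\ge h_j(\hx)+\eta$. The interval $[h_j(\hx),h_j(\hx)+\eta]$ has the required property.
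\end{proof}

\begin{proposition}\label{prop:key}
Let $v:\R^n\to\B$ be a Borel map such that all the $h_i$ are affine on $[x-v(x),x+v(x)]$ for every $x$. Put $\nu_i(x):=|h_i(x+v(x))-h_i(x)|$, and let $T$ be the event that $\nu_i(\hx)=0$ for all $i\in I_0(\hx)$. Then, almost surely on $T$:\newline
$(i)$ $\sum_i\nu_i(\hx)<+\infty$.\newline
$(ii)$ Both points $\hx\pm\rho v(\hx)$ belong to $S$ for some $\rho>0$.
\end{proposition}

\begin{proof}
Fix $R$, with its constants $M$ and $C$, and put $w_i:=s_i\nu_i$. On $R\B$ one has $2\nu_i(x)=|h_i(x+v(x))-h_i(x-v(x))|\le2M$.

$(i)$ Let $\tau:\R^n\to[0,1]$ be a Borel function with $\tau(\hx)=\Pb(T\mid\hx)$, and define
\[
D:=\Big\{x\in R\B:\tau(x)>0,\ \sum_i\nu_i(x)=+\infty\Big\},\qquad D_j:=\{x\in D:\nu_j(x)>0\}.
\]
The event $T\cap\{\tau(\hx)=0\}$ is null and $R$ is arbitrary, so it suffices to show that $\Pb(\hx\in D)=0$. Define on $D_j$ the functions
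\[
\theta_{ij}:=\min\Big\{\frac{w_i}{w_j},1\Big\},\qquad \rho_j:=\frac{\tau}{4C^2\big(1+\sum_i\nu_i\theta_{ij}\big)},\qquad\psi_j:=\nu_j\rho_j,
\]
and extend them by zero. On $R\B$ one has $\sum_i\nu_iw_i\le M^2\sum_is_i$. Hence $0<\rho_j\le1$ on $D_j$, and Lemma \ref{lem:div}, applied to the indices with $\nu_i(x)>0$, gives
\begin{equation}\label{diverge}
\sum_j\psi_j(x)=+\infty,\quad\forall x\in D.
\end{equation}

In the rest of the proof of $(i)$, the functions $v,\tau,\nu_i,w_i,\theta_{ij},\rho_j,\psi_j$ are evaluated at $\hx$. Let
\[
Y_j:=\sum_i\theta_{ij}\,\one\{0<|h_i(\hx)-\xi_i|\le\rho_j\nu_i\},\qquad T_j:=T\cap\{Y_j\le1/2\}.
\]
Applying Lemma \ref{lem:near} with $\psi=\psi_j\theta_{ij}$ and $r=\rho_j\nu_i$, and summing over $i$, we get
\[
\E[\psi_jY_j]\le C^2\,\E\Big[\psi_j\rho_j\sum_i\nu_i\theta_{ij}\Big]\le\tfrac14\,\E[\psi_j\tau].
\]
Since $\one_{T_j}\ge\one_T-2Y_j$ and $\E[\psi_j\one_T]=\E[\psi_j\tau]\le M$, it follows that
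\begin{equation}\label{half}
\E[\psi_j\one_{T_j}]\ge\tfrac12\,\E[\psi_j\tau].
\end{equation}

Take $\xi\in T_j$ with $\hx\in D_j$, and write \eqref{second} at $\hx$ with $\rho=\rho_j$. If the $i$-th term is nonzero, then $|h_i(\hx)-\xi_i|<\rho_j\nu_i$. In particular $\nu_i>0$, so $i$ is inactive by the definition of $T$, and $i$ is counted in $Y_j$. This forces $\theta_{ij}\le1/2$, so that $w_i=\theta_{ij}w_j$. Consequently,
\[
G(\hx+\rho_jv)+G(\hx-\rho_jv)-2G(\hx)\le\rho_jw_jY_j\le s_j\psi_j/2 .
\]
As $\hx$ minimizes $G$, each of the differences $G(\hx\pm\rho_jv)-G(\hx)$ is at most $s_j\psi_j/2$. Moreover, $j$ is inactive because $\nu_j>0$. So Lemma \ref{lem:insert} applies, with $\eta=\psi_j/2$ and with $u$ one of the vectors $\pm\rho_jv$. The interval it provides lies in $[-2M,2M]$, where $\phi_j\ge C^{-1}$. Since $\psi_j=0$ outside $D_j$, we have shown that
\[
\Pb\big(j\in I_0(\hx)\mid\xi_i,\ i\ne j\big)\ge\frac{\psi_j\one_{T_j}}{2C}\quad\text{almost surely}.
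\]
Taking expectations and using \eqref{count} and \eqref{half}, we obtain
\[
n\ge\frac1{4C}\,\E\Big[\tau\sum_j\psi_j\Big].
\]
By \eqref{diverge}, the integrand is infinite when $\hx\in D$. Hence $\Pb(\hx\in D)=0$.

$(ii)$ Let $D':=\{x\in R\B:\sum_i\nu_i(x)\le R\}$. Lemma \ref{lem:near}, with $\psi=\one_{D'}$ and $r=\nu_i$, gives
\[
\sum_i\Pb\big(\hx\in D',\ 0<|h_i(\hx)-\xi_i|\le\nu_i(\hx)\big)\le C^2R.
\]
Let $R$ run over $\mathbb N$. By $(i)$ and the Borel--Cantelli lemma, almost surely on $T$ only finitely many $i$ satisfy $0<|f_i(\hx)|\le w_i(\hx)$. On $T$ the active indices contribute nothing to \eqref{second}. So the right-hand side of \eqref{second} vanishes for small $\rho>0$, and then $\hx\pm\rho v(\hx)\in S$.
\end{proof}

\begin{theorem}[Existence of a basic optimal solution]\label{th:main}
Let the family \eqref{model} satisfy {\rm(H1)} and {\rm(H2)}. For every $\xs$ satisfying {\rm(H3)}, the problem $\RP$ almost surely has a basic optimal solution. More precisely, the lexicographic minimum of $\sol\RP$ is almost surely basic.
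\end{theorem}

\begin{proof}
We use the lexicographic rule. For a finite, possibly empty, set $J\subset I$ and an integer $k\ge1$, let $\Gamma_{J,k}$ be the closed set of pairs $(x,v)$ such that $\|v\|=1/k$ and
\[
h_i(x+v)+h_i(x-v)=2h_i(x),\ \forall i\in I,\qquad h_j(x+v)=h_j(x),\ \forall j\in J.
\]
By convexity, the first condition means that all the $h_i$ are affine on $[x-v,x+v]$. The set-valued mapping with graph $\Gamma_{J,k}$ has a closed domain and admits a Borel selection $v_{J,k}$ \cite[Corollary 14.6]{RW}, which we extend by $0_n$.

Almost surely, the conclusions of Lemma \ref{lem:count} and of Proposition \ref{prop:key} hold, the latter for all of the countably many maps $v_{J,k}$. Suppose that $\hx$ is then not basic. For $J=I_0(\hx)$ and $k$ large, one has $v_{J,k}(\hx)\ne0_n$, and the corresponding event $T$ occurs. By Proposition \ref{prop:key}$(ii)$, $\hx$ is not an extreme point of $S$, a contradiction.
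\end{proof}

\begin{remark}
The lower bound in {\rm(H2)} cannot be omitted, even for identically distributed variables with a bounded density: take $\zeta_k,\zeta_k'$ independent and uniform on $]0,1[$ in Example \ref{ex:bad}. The summability in {\rm(H1)} is also needed. If $\sum_is_i=+\infty$, the three-series theorem shows that $\sum_is_i\one\{\xi_i<-M\}$ diverges almost surely for each $M$, so that $f\equiv+\infty$.
\end{remark}

Active constraints have the following consequence for the dual problem.

\begin{proposition}[Active constraints and duality gap]\label{prop:gap}
Under {\rm(H1)--(H3)}, the following holds almost surely: if some $f_j$ vanishes on the whole of $\sol\RP$, then $\sup\RD<\min\RP$.
\end{proposition}

\begin{proof}
Fix $j$ and all coordinates but $\xi_j$, and suppose that $h_j=\xi_j$ on $S$. If $\inf G_j^-=\min G$, then \eqref{max} gives $S=\{x\in\argmin G_j^-:h_j(x)\le\xi_j\}$, so $\xi_j$ is the minimum of $h_j$ on $\argmin G_j^-$. If $\inf(G_j^-+f_j)=\min G$, then $S=\{x\in\argmin G_j^+:h_j(x)\ge\xi_j\}$, so $\xi_j$ is the maximum of $h_j$ on $\argmin G_j^+$. These two cases account for at most two values of $\xi_j$. By Fubini's theorem, almost surely every $j$ with $f_j=0$ on $S$ satisfies
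\[
\gamma_j:=\max\{\inf G_j^-,\ \inf(G_j^-+f_j)\}<\min G.
\]
Now let $(J,(x_i^*)_{i\in J})$ be feasible for $\RD$. The function $\sum_{i\in J}f_i-\langle\xs,\cdot\rangle$ is majorized by $G_j^-$ if $j\notin J$, and by $G_j^-+f_j$ if $j\in J$. By the Fenchel inequality it is minorized by $-\sum_{i\in J}f_i^*(x_i^*)$. Thus $\sup\RD\le\gamma_j$.
\end{proof}

\section{Exceptional linear perturbations}

In this section $(f_i)_{i\in I}$ is a fixed family as in Section 2, and the perturbation varies. The \textit{Monge--Amp\`ere measure} $\mu_g$ of a convex function $g:\R^n\to\R$ assigns to a Borel set $A$ the Lebesgue measure of $\partial g(A)$. It is a Radon measure, $\mu_{g+h}\ge\mu_g+\mu_h$, and $\mu_{g_N}\to\mu_g$ vaguely whenever $g_N\to g$ locally uniformly \cite[Chapter 2]{Figalli}.

\begin{theorem}[Generic perturbations]\label{th:null}
For Lebesgue almost every $x^*\in\R^n$, all the optimal solutions of $(\mathrm{RP}_{x^*})$ are basic.
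\end{theorem}

\begin{proof}
Let $g_N:=\sum_{i\le N}f_i^+$, and let $\Sigma_N$ be the $F_\sigma$ set of midpoints of nondegenerate segments on which $g_N$ is affine. By the finite version of \eqref{second}, all nonbasic points lie in $\Sigma:=\bigcap_N\Sigma_N$.

If $x^*\in\partial g_N(\Sigma_N)$, then $\partial g_N^*(x^*)$ contains a nondegenerate segment. So $x^*$ is either a boundary point of $\dom g_N^*$ or an interior point at which $g_N^*$ is not differentiable. Such points form a null set \cite[Theorem 25.5]{Rock}, whence $\mu_{g_N}(\Sigma)=0$.

The measures $\mu_{g_N}$ increase with $N$ and are majorized by $\mu_f$. Their setwise supremum is thus a Radon measure, and it is also their vague limit. As $g_N\to f$ locally uniformly by Dini's theorem, this supremum is $\mu_f$. Therefore $\partial f(\Sigma)$ is a null set. It remains to note that $x\in\sol(\mathrm{RP}_{x^*})$ if and only if $x^*\in\partial f(x)$.
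\end{proof}

More can be said when $f_i=\langle a_i,\cdot\rangle-b_i$. For $0\le k<n$, let $\mathcal E_k$ be the set of those $x^*$ for which $\{a_i:i\in I_0(x)\}$ has rank at most $k$ at some $x\in\sol(\mathrm{RP}_{x^*})$. We use Haussler's packing theorem \cite{Haussler}: if $\mu$ is a probability measure and $0<\varepsilon\le1$, a class of measurable sets of Vapnik--Chervonenkis dimension at most $d$, any two distinct members of which satisfy $\mu(A\triangle A')\ge\varepsilon$, has at most $c_d\varepsilon^{-d}$ members, where $c_d$ depends only on $d$.

\begin{theorem}[Size of the exceptional sets]\label{th:dim}
Let $f_i=\langle a_i,\cdot\rangle-b_i$, with $\sum_i\|a_i\|^p<+\infty$ for some $p\in\,]0,1]$. Then, for $0\le k<n$, the $(k+(n-k)p)$-dimensional Hausdorff measure of $\mathcal E_k$ is zero.
\end{theorem}

\begin{proof}
We may assume that some $a_i$ is nonzero. As $k+(n-k)p$ is nondecreasing in $k$, we need only consider points $x$ where the rank is exactly $k$. Such a point lies in one of countably many flats $L=\bigcap_{j\in J}[f_j=0]$ of dimension $d:=n-k$, where $(a_j)_{j\in J}$ is a basis of the span $V$ of $\{a_i:i\in I_0(x)\}$. Put $g(x):=\sum_{i\in I_+(x)}a_i$ and $\Lambda:=\sum_i\|a_i\|$. By \eqref{subdiff}, it suffices to show that $g(L)+(V\cap\Lambda\B)$ has measure zero.

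The class $\{I_+(x):x\in L\}$ has Vapnik--Chervonenkis dimension at most $d$, by the usual linear dependence argument. Indeed, given $d+1$ indices, some nontrivial combination $\sum\lambda_if_i$ of the corresponding functions equals a constant $c$ on $L$. After a change of sign, either $c<0$, or $c=0$ and some $\lambda_i$ is positive. In neither case can $I_+(x)$ select from these indices exactly those with $\lambda_i>0$.

For $\delta>0$, let $m_i:=\min\{\|a_i\|/\delta,1\}$ and $N_\delta:=\sum_im_i$. For small $\delta$ one has $N_\delta\ge1$. Since $\delta^pm_i\le\min\{\|a_i\|^p,\delta^p\}$, dominated convergence gives $N_\delta=o(\delta^{-p})$. Apply the packing theorem, with $\mu(\{i\})=m_i/N_\delta$ and $\varepsilon=1/N_\delta$, to a maximal $\varepsilon$-separated subclass. We obtain at most $c_dN_\delta^d$ points of $L$ such that each $x\in L$ satisfies
\[
\sum_{i\in I_+(x)\triangle I_+(x')}m_i<1
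\]
for one of them, $x'$. In this sum $m_i=\|a_i\|/\delta$, so $\|g(x)-g(x')\|<\delta$. Thus $g(L)+(V\cap\Lambda\B)$ is covered by $O(N_\delta^d\delta^{-k})=o(\delta^{-k-dp})$ balls of radius $2\delta$, and the conclusion follows by letting $\delta\downarrow0$.
\end{proof}

\begin{example}
The exponent is optimal for all $n$, $k$ and $p$. Let $K\subset[0,1]$ be the symmetric Cantor set whose $2^m$ intervals of generation $m$ have length $(2^m(m+1)^2)^{-1/p}$. It is a null set, and the mass distribution principle shows that its Hausdorff dimension is $p$ (see \cite{Falconer}). Its gaps $]c_j,c_j+\ell_j[$ satisfy $\sum_j\ell_j^p\le\sum_{m\ge0}(m+1)^{-2}$, and $\sum_{c_j<t}\ell_j=t$ for each $t\in K$.

Consider the family formed by the constant $1$ and the functions $\ell_j(x_l-c_j)$, $j\in\mathbb N$, $1\le l\le n$. Let $K':=K\setminus\{c_j:j\in\mathbb N\}$. Formula \eqref{subdiff} at the points of $\{c_1\}^k\times(K')^{n-k}$ gives
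\[
[c_1,c_1+\ell_1]^k\times(K')^{n-k}\subset\mathcal E_k .
\]
The dimension of a product is at least the sum of the dimensions, so $\mathcal E_k$ has dimension exactly $k+(n-k)p$. For $p=1$, the null set of Theorem \ref{th:null} has full dimension.
\end{example}

\section{Robust sums of subaffine functions with random constant terms}

Following \cite{DGV2}, a \textit{subaffine} function is the sum of a support function and a constant. Let $(B_i)$ be nonempty compact convex subsets of a common ball of $\R^n$, and let $(\beta_i)$ be a bounded real sequence. With $h_i:=\sigma_{B_i}-\beta_i$ and summable weights $s_i>0$, condition (H1) holds, and \eqref{model} becomes
\[
f_i=\sigma_{A_i}-t_i,\qquad A_i:=s_iB_i,\quad t_i:=s_i(\beta_i+\xi_i).
\]

\begin{proposition}\label{prop:sub}
Assume {\rm(H2)}, {\rm(H3)}, and $\sum_i|\sigma_{B_i}(x)|=+\infty$ for all $x\ne0_n$. Then, almost surely, either $\sol\RP=\{0_n\}$, or there exists $j\in I$ such that $\sigma_{A_j}=t_j$ on $\sol\RP$. In the latter case $\sup\RD<\min\RP$.
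\end{proposition}

\begin{proof}
Subaffine functions are affine on rays issuing from $0_n$. So Proposition \ref{prop:key} applies to $v(x):=x/(1+\|x\|)$, for which $\sum_i\nu_i(x)=+\infty$ if $x\ne0_n$. Hence, almost surely, for each $q\in\mathbb Q^n$ the projection of $q$ onto $S$ is either $0_n$ or has an active index. If $S\ne\{0_n\}$, one of these projections lies in $(\ri S)\setminus\{0_n\}$, by Lemma \ref{lem:ri}$(ii)$. Lemma \ref{lem:ri}$(i)$ and Proposition \ref{prop:gap} complete the proof.
\end{proof}

\begin{remark}
If $\xs\ne0_n$, the second alternative has positive probability. Indeed, take $N$ large. On the event $t_1,\dots,t_N>0$, the function $f$ is Lipschitz near $0_n$ with a constant less than $\|\xs\|$, so $0_n$ is not optimal. This contrasts with \cite[Proposition 5.3]{DGV2}, where there is no gap when $0_n\in A_i$ and $t_i\le0$ for all $i$.
\end{remark}

\section{Best $\ell_1$-approximate solutions to inconsistent linear inequality systems}

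Let $(u_i)\subset\R^n$ and $(\beta_i)\subset\R$ be bounded, let $(s_i)$ be positive and summable, and take $h_i:=\langle u_i,\cdot\rangle-\beta_i$. The corresponding system is
\begin{equation}\label{linear}
\{\langle a_i,x\rangle\le b_i,\ i\in I\},\qquad a_i:=s_iu_i,\quad b_i:=s_i(\beta_i+\xi_i).
\end{equation}
Under (H2) it is almost surely inconsistent, by Lemma \ref{lem:count}. Every absolutely summable sequence of nonzero vectors $a_i$ arises in this way, with $s_i=\|a_i\|$. We associate with \eqref{linear} the compact convex set and the linear subspace
\[
Z:=\sum_{i\in I}[0_n,a_i],\qquad W:=\Big\{v\in\R^n:\sum_{i\in I}|\langle u_i,v\rangle|<+\infty\Big\}.
\]
Since $\sum_is_ih_i^+-\sigma_Z$ is bounded, (H3) means that $\xs\in\inte Z$.

\begin{theorem}[Structure of the optimal set]\label{th:lin}
Assume {\rm(H2)} and let $\xs\in\inte Z$. Then, almost surely:\newline
$(i)$ $\sol\RP$ is a polytope contained in a translate of $W$. In particular, it is a singleton if $W=\{0_n\}$.\newline
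$(ii)$ At each of its vertices exactly $n$ indices are active, and the corresponding vectors $a_i$ are linearly independent.\newline
$(iii)$ If $W\ne\R^n$, then $\sup\RD<\min\RP$.
\end{theorem}

\begin{proof}
For a finite, possibly empty, set $J\subset I$, let $N_J:=\{u_j:j\in J\}^\perp$ and $L_J:=\bigcap_{j\in J}[f_j=0]$. We claim that three properties hold almost surely.

(a) \textit{If $(u_j)_{j\in J}$ is linearly dependent, then $L_J=\emptyset$.} Indeed, the range of $(h_j)_{j\in J}$ is then a null subset of $\R^J$.

(b) \textit{For each $q\in\mathbb Q^n$, the projection $\hx$ of $q$ onto $S$ satisfies $N_{I_0(\hx)}\subset W$.} Choose an orthonormal basis of each $N_J$, and apply Proposition \ref{prop:key}$(i)$ to the countably many constant maps given by these vectors. The event $T$ occurs for each vector of the basis of $N_{I_0(\hx)}$, so all of them lie in $W$.

(c) \textit{If $N_J\subset W$, each bounded subset of $L_J$ meets only finitely many of the sets $[f_i=0]$.} Fix $(\xi_j)_{j\in J}$ with $L_J\ne\emptyset$, let $x_J$ be the point of least norm of $L_J$, and let $\pi$ be the orthogonal projection onto $N_J$. The inclusion $N_J\subset W$ gives $\sum_i\|\pi u_i\|<+\infty$. For $i\notin J$ and $R\in\mathbb N$, the set $[f_i=0]$ meets $x_J+(N_J\cap R\B)$ only if $|\xi_i-h_i(x_J)|\le R\|\pi u_i\|$. As $h_i(x_J)$ and $u_i$ are bounded in $i$, this event has conditional probability $O(\|\pi u_i\|)$ by (H2). The Borel--Cantelli lemma gives (c).

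By Lemma \ref{lem:ri}, we can choose $q\in\mathbb Q^n$ whose projection $\hx$ lies in $\ri S$, and then $S\subset L_J=\hx+N_J$ for $J:=I_0(\hx)$. By (b), $N_J\subset W$. Let $Q$ be a polytope which is a neighborhood of $S$ in $L_J$. By (c), all but finitely many $f_i$ have a constant nonzero sign on $Q$. So $G$ is polyhedral on $Q$, which proves $(i)$.

Let $x$ be a vertex of $S$, and suppose that $N_{I_0(x)}$ contains some $v\ne0_n$. Since $J\subset I_0(x)$, we may scale $v$ so that $x\pm v\in Q$. Then only finitely many terms of \eqref{second} can be nonzero, and their indices are inactive at $x$. Hence $x\pm\rho v\in S$ for small $\rho$, a contradiction. So $N_{I_0(x)}=\{0_n\}$, and $(ii)$ follows from (a).

Finally, if $W\ne\R^n$, the inclusion $N_J\subset W$ forces $J\ne\emptyset$, and Proposition \ref{prop:gap} gives $(iii)$.
\end{proof}

\begin{corollary}[Best $\ell_1$-approximate solutions]\label{cor:l1}
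Let $a_i\ne0_n$ for all $i$, $\sum_i\|a_i\|<+\infty$ and $0_n\in\inte\co\{a_i:i\in I\}$. Let $b_i=\|a_i\|\xi_i$, with $(\xi_i)$ satisfying {\rm(H2)}. Then, almost surely, the system $\{\langle a_i,x\rangle\le b_i,\ i\in I\}$ is inconsistent, its best $\ell_1$-approximate solutions form a polytope whose vertices are basic, with exactly $n$ active indices each, and
\[
\min_{x\in\R^n}\sum_{i\in I}(\langle a_i,x\rangle-b_i)^+>\sup\Big\{-\sum_{j\in J}b_j:J\in\mathcal F(I),\ \sum_{j\in J}a_j=0_n\Big\}.
\]
\end{corollary}

\begin{proof}
Take $s_i=\|a_i\|$ and $\beta_i=0$. One has $\sigma_Z(x)=\sum_i\langle a_i,x\rangle^+>0$ for $x\ne0_n$, so $0_n\in\inte Z$. As $\|u_i\|=1$ for all $i$, some coordinate vector lies outside $W$. Apply Lemma \ref{lem:count} and Theorem \ref{th:lin} with $\xs=0_n$.
\end{proof}

Thus, for each such left-hand side, the criterion for strong duality in \cite[Example 6.2]{DGV2} fails for almost every right-hand side.

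\begin{example}
Consider the least absolute deviations problem for infinitely many observations, with $(a_i,b_i)$ as in \eqref{linear} and {\rm(H2)} in force. Since $|t|=2t^+-t$, minimizing $\sum_i|\langle a_i,x\rangle-b_i|$ amounts to solving $\RP$ with $\xs=\frac12\sum_ia_i$. This point is the center of symmetry of $Z$, and it is interior to $Z$ if the $a_i$ span $\R^n$. In that case, by Theorem \ref{th:lin}, almost surely some best fit interpolates exactly $n$ observations.
\end{example}

We close with the geometric form of Theorem \ref{th:lin}, which follows from \eqref{subdiff} and the optimality condition $\xs\in\partial f(x)$.

\begin{corollary}[Covering of single points]\label{cor:berbee}
Under {\rm(H2)}, each given point of $\inte Z$ almost surely belongs to one of the countably many random parallelepipeds
\[
\sum_{i\in I_+(x)}a_i+\sum_{i\in I_0(x)}[0_n,a_i],\qquad x\text{ basic}.
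\]
\end{corollary}

\begin{remark}
Take $n=1$, $u_i=1$, $\beta_i=0$, and identically distributed $\xi_i$. The parallelepipeds are then the intervals $\big[\sum_{\xi_i<\xi_j}s_i,\ \sum_{\xi_i\le\xi_j}s_i\big]$, $j\in I$. They have lengths $s_j$ and are placed in $[0,\sum_is_i]$ in uniformly random order. So Corollary \ref{cor:berbee} reduces to the covering theorem of Berbee \cite{Berbee}.
\end{remark}

\end{document}
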